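\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bE}{\mbox{\boldmath $E$}}
\newcommand{\calQ}{{\cal Q}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\Ev}{E_{\mbox{\tiny FR}}^{\mbox{\tiny v}}}

\begin{document}
\title{An Elementary Proof of the Gallager--Style Formula for the\\
False--Accept/False--Reject Trade--off of Variable--Rate Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A biometric authentication system can fail in two ways: it may turn away a
legitimate user (false reject, FR), or it may admit an imposter (false accept,
FA). For finite--alphabet memoryless sources and variable--rate random binning,
Merhav described an achievable trade--off between the two error exponents by a
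Csisz\'ar--style minimization. His main theorem converts it into a
Gallager--style maximization, and its proof applies the minimax theorem three
times.

We prove the same theorem with no minimax or duality theorem. One identity shows
that no Gallager--style value exceeds the Csisz\'ar--style minimum. The same
identity, differentiated at the best Gallager--style parameters, gives a
distribution for which equality holds. We also show that for a positive FA
exponent, the two scalar parameters of the formula, one of which is unbounded,
can be replaced by one parameter in an explicit finite interval.
\end{abstract}

\section*{I. Introduction}

Our subject is the key--based authentication model of Ignatenko and Willems
\cite{IW10}. At enrollment, a secret key and a public helper message are
extracted from a biometric reading. At authentication, the system tries to
recover the key from the helper message and a fresh reading. A longer helper
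message protects the legitimate user against a false reject (FR), but it also
helps an imposter to bring about a false accept (FA).

In \cite{Merhav19}, Merhav derived error exponents for both events. Later, in
\cite{Merhav18}, he let the coding rates depend on the type of the enrolled
sequence, and obtained an achievable FR exponent as a function of a prescribed
FA exponent, $E_0$. This function first appears as a minimum over joint
distributions (a Csisz\'ar--style formula). His main theorem
\cite[Theorem 1]{Merhav18} expresses it as a maximum over two scalars, $\lambda$
and $\rho$, and a distribution $W$ on the source alphabet (a Gallager--style
formula). The proof given there, which is the only one we know of, interleaves
three minimax exchanges with two nested minimizations.

Equivalences of this kind have been proved in several ways for other exponents.
For source coding with side information, Chang, Draper and Sahai \cite{CDS06}
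use Lagrange multipliers and tilted distributions, and Dabirnia, Joudeh and
Guill\'en i F\`abregas \cite{DJG25} use Fan's minimax theorem. For channel
coding, see Jitsumatsu and Oohama \cite{JO22}. The special feature of
\cite{Merhav18} is a divergence constraint on the source marginal, which is what
brings in $\rho$ and $W$.

In this note, we start from the Gallager--style side. We take a maximizer
$(\lambda,\rho,W)$ and form its tilted distribution $T$. Optimality of $W$ allows
us to take $W=T_X$. Optimality of $(\lambda,\rho)$ then says that $T$ obeys the
divergence constraint and that the two formulas agree at $T$. No exchange of a
minimum and a maximum is needed.

The ingredients of this argument have earlier sources. The theorem and its
Lagrangian, including the variable $W$, are due to Merhav \cite{Merhav18}. The
distribution $T$ is a weighted version of the $x$--$y$ tilted distribution of
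\cite{CDS06}. Our identity (\ref{identity}) is of the same kind as Sibson's
\cite{Sibson69}, and the corresponding computation without $W$ appears in the
proofs of \cite[Theorems 7 and 17]{LLY25}. The equation $W=T_X$ resembles the
fixed--point property of the Augustin mean \cite[Lemma 13]{Nakiboglu18}, and
comparing the gradients of two touching functions is the usual envelope argument
of optimization theory. Our contribution is to combine these ideas into a direct
proof. None of the cited results is used in it.

Four sections follow. Section II fixes the notation, and Section III defines the
trade--off function. Section IV states and proves the theorem. Section V reduces
the range of its parameters and covers the endpoint $E_0=0$.

\section*{II. Notation Conventions}

The alphabets $\calX$ and $\calY$ are finite, logarithms are natural, and
$[u]_+=\max\{u,0\}$. A distribution $Q$ on $\calX\times\calY$ has marginals $Q_X$
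and $Q_Y$ and conditional distribution $Q_{X|Y}$. Expectation, conditional
entropy and mutual information under $Q$ are written $\bE_Q$, $H_Q(X|Y)$ and
$I_Q(X;Y)$. The divergence is $D(\cdot\|\cdot)$, and
\[
D(Q_{X|Y}\|T_{X|Y}|Q_Y)=\bE_Q\ln\frac{Q_{X|Y}(X|Y)}{T_{X|Y}(X|Y)}.
\]

The source is $P=P_{XY}$. Letters of probability zero are deleted, so $P_X$ and
$P_Y$ are positive, but $P$ itself may have zeros. Pairs with $P(x,y)=0$ are
omitted from all sums. We write $\calQ$ for the compact set of distributions that
vanish wherever $P$ does; outside $\calQ$, $D(Q\|P)=\infty$. Finally, $0^0=1$, and
$0^{-\rho}=\infty$ for $\rho>0$.

\section*{III. Problem Setting, Preliminaries and Objectives}

\subsection*{A. Problem Setting}

The enrolled reading and the legitimate user's second reading consist of $n$
independent copies of $(X,Y)\sim P$. The key and the helper message are random
bin indices of the enrolled reading, at rates that may depend on its type. An
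imposter sees the helper message alone. The FA exponent is required to be at
least $E_0>0$, and the FR exponent is to be made large.

\subsection*{B. Preliminaries}

For $Q\in\calQ$, let
\begin{align}
J(Q)&\dfn\bE_Q\ln\frac{1}{P_X(X)}-H_Q(X|Y)=D(Q_X\|P_X)+I_Q(X;Y),\label{J}\\
F(Q)&\dfn D(Q\|P)+[J(Q)-E_0]_+ .
\end{align}
We call $Q\in\calQ$ {\it feasible} if $D(Q_X\|P_X)\le E_0$. The variable--rate
{\it FR--FA trade--off function} is defined in \cite[Section V.B]{Merhav18} by
\begin{equation}
\label{csiszar}
\Ev[E_0]\dfn\min\{F(Q):~Q\mbox{ is feasible}\}.
\end{equation}
The minimum exists, as $F$ is continuous and the feasible set is compact and
contains $P$.

\subsection*{C. Objectives}

In \cite{Merhav18}, (\ref{csiszar}) serves as a lower bound on the random coding
FR exponent. This interpretation is only motivation here, since the theorem in
question is an identity between two single--letter expressions. Our first goal
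is to prove that identity from first principles. The second is to shrink the
domain of its maximization.

\section*{IV. The FR--FA Trade--off Function}

Let $\Theta$ be the set of triples $\theta=(\lambda,\rho,W)$, where
$0\le\lambda\le1$, $\rho\ge0$, and $W$ is a distribution on $\calX$. Define
\begin{equation}
\label{G}
G(\theta)\dfn-\ln\left(\sum_{y\in\calY}\left[\sum_{x\in\calX}
\left[P(x,y)P_X(x)^{\rho+\lambda}W(x)^{-\rho}\right]^{1/(1+\lambda)}
\right]^{1+\lambda}\right)-(\rho+\lambda)E_0 .
\end{equation}

\begin{theorem}
\label{thm1}
For every source $P$ on finite alphabets and every $E_0>0$,
\begin{equation}
\label{gallager}
\Ev[E_0]=\max_{0\le\lambda\le1}\,\sup_{\rho\ge0}\,\max_W\,G(\lambda,\rho,W).
\end{equation}
Moreover, this value is attained by a triple with $\lambda+\rho\le I_P(X;Y)/E_0$.
\end{theorem}

Eq.\ (\ref{gallager}) is \cite[Theorem 1]{Merhav18}. We make two comments and
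then give the proof.

\medskip\noindent
{\bf Comparison with the original proof.}
In \cite{Merhav18}, the minimax theorem is applied to $Q_{XY}$ against
$(\lambda,\rho)$, to $Q_{X|Y}$ against $W$, and to $Q_Y$ against $W$. Each
application rests on a convexity--concavity property. All three disappear here,
and the two nested minimizations become one identity. We need only three facts:
divergences are non--negative, an upper semicontinuous function attains its
maximum on a compact set, and a gradient vanishes at an interior minimum.

\medskip\noindent
{\bf Optimization issues.}
The infinite range of $\rho$ is noted in \cite{Merhav18} as a drawback of
(\ref{gallager}). The last assertion of the theorem removes it. The proof also
identifies a minimizer of (\ref{csiszar}), namely, the distribution
(\ref{tilted}) at any maximizer of $G$.

\medskip\noindent
{\it Proof of Theorem \ref{thm1}.}
If $\rho=0$, then $W$ plays no role, and if $\rho>0$ and $W$ has a zero entry,
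then $G=-\infty$. So in bounding $G$ from above, we may take $W$ positive.

\medskip\noindent
{\it Step 1: an identity.}
Given $\theta$, put
\[
b(x,y)=P(x,y)P_X(x)^{\rho+\lambda}W(x)^{-\rho},\qquad
s(y)=\sum_x b(x,y)^{1/(1+\lambda)},\qquad Z=\sum_y s(y)^{1+\lambda},
\]
so that $G(\theta)=-\ln Z-(\rho+\lambda)E_0$. Define the {\it tilted
distribution} $T^\theta$, which has the same support as $P$, by
\begin{equation}
\label{tilted}
T^\theta_Y(y)=\frac{s(y)^{1+\lambda}}{Z},\qquad
T^\theta_{X|Y}(x|y)=\frac{b(x,y)^{1/(1+\lambda)}}{s(y)}.
\end{equation}
Then $b(x,y)=Z\cdot T^\theta_Y(y)\,T^\theta_{X|Y}(x|y)^{1+\lambda}$. For
$Q\in\calQ$, substituting first the definition of $b$, and then this
factorization, gives
\begin{align}
L(Q,\theta)&\dfn
\bE_Q\ln\frac{Q_Y(Y)\,Q_{X|Y}(X|Y)^{1+\lambda}}{b(X,Y)}-(\rho+\lambda)E_0
\nonumber\\
&=D(Q\|P)+\lambda[J(Q)-E_0]+\rho\left[\bE_Q\ln\frac{W(X)}{P_X(X)}-E_0\right]
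\label{L}\\
&=G(\theta)+D(Q_Y\|T^\theta_Y)+(1+\lambda)D(Q_{X|Y}\|T^\theta_{X|Y}|Q_Y).
\label{identity}
\end{align}
Hence
\begin{equation}
\label{touch}
G(\theta)\le L(Q,\theta),\qquad\mbox{with equality for }Q=T^\theta .
\end{equation}
This computation is valid on the whole open set where $\lambda>-1$, $\rho$ is
real, and $W$ is any positive vector.

\medskip\noindent
{\it Step 2: the easy inequality.}
Let $\theta\in\Theta$ and let $Q$ be feasible. Then
\begin{equation}
\label{W}
\bE_Q\ln\frac{W(X)}{P_X(X)}=D(Q_X\|P_X)-D(Q_X\|W)\le E_0 ,
\end{equation}
so (\ref{L}) is at most $F(Q)$. By (\ref{touch}), $G(\theta)\le\Ev[E_0]$.

\medskip\noindent
{\it Step 3: $G$ has a maximizer.}
Taking $Q=P$ in (\ref{touch}) gives $G(\theta)\le I_P(X;Y)-(\lambda+\rho)E_0$ on
$\Theta$, whereas $G=0$ at $\lambda=\rho=0$. Thus only the compact set
$\{\theta\in\Theta:\lambda+\rho\le I_P(X;Y)/E_0\}$ matters. The factor
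$W(x)^{-\rho}\in[1,\infty]$ is continuous except at $W(x)=\rho=0$, where it takes
its least value. As $G$ decreases in each such factor, $G$ is upper
semicontinuous. It therefore has a maximizer $\theta^*=(\lambda^*,\rho^*,W^*)$ in
that compact set. For the same reason, the maximum over $W$ alone always exists.

\medskip\noindent
{\it Step 4: equality at the maximizer.}
Let $T=T^{\theta^*}$. If $\rho^*=0$, we set $W^*=T_X$, which changes neither $G$
nor $T$. In all cases, $W^*$ is now positive. By (\ref{touch}), the smooth
function $L(T,\cdot)-G(\cdot)$ is non--negative on an open neighborhood of
$\theta^*$ and vanishes at $\theta^*$. So $L(T,\cdot)$ and $G$ have the same
gradient there. Since $\theta^*$ maximizes $G$, {\it the derivative of
$L(T,\cdot)$ at $\theta^*$, in the direction of any point of $\Theta$, is
non--positive.} We use this twice.

First, move $W^*$ toward $T_X$. By (\ref{L}), the derivative is
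\begin{equation}
\label{chi}
\rho^*\sum_xT_X(x)\,\frac{T_X(x)-W^*(x)}{W^*(x)}
=\rho^*\sum_x\frac{[T_X(x)-W^*(x)]^2}{W^*(x)} .
\end{equation}
It is non--positive, so $W^*=T_X$ holds for $\rho^*>0$ as well.

Next, keep $W=T_X$ and move $(\lambda,\rho)$. Now (\ref{L}) reads
\[
L(T,(\lambda,\rho,T_X))=D(T\|P)+\lambda[J(T)-E_0]+\rho[D(T_X\|P_X)-E_0].
\]
This function is affine, and it has no direction of increase at
$(\lambda^*,\rho^*)$ within $[0,1]\times[0,\infty)$. Hence $(\lambda^*,\rho^*)$
maximizes it over that set. For the maximum to be finite, the coefficient of
$\rho$ must be non--positive, which means that $T$ is feasible. The maximum is
then $D(T\|P)+[J(T)-E_0]_+$. Thus,
\[
G(\theta^*)=L(T,\theta^*)=F(T)\ge\Ev[E_0],
\]
and together with Step 2, the theorem follows. $\Box$

\section*{V. The Range of the Parameters}

This section contains two supplements, neither of which is needed for Theorem
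\ref{thm1}.

\subsection*{A. One Scalar Parameter Suffices}

The next theorem says that one may always take $\rho=0$ or $\lambda=1$.

\begin{theorem}
\label{thm2}
For every source $P$ on finite alphabets and every $E_0>0$,
\[
\Ev[E_0]=\max_{0\le t\le I_P(X;Y)/E_0}\ \max_W\
G\big(\min\{t,1\},\,[t-1]_+,\,W\big).
\]
\end{theorem}

For $t\le1$, the distribution $W$ drops out, and the objective becomes
\[
-\ln\sum_y\left[\sum_xP_X(x)P_{Y|X}(y|x)^{1/(1+t)}\right]^{1+t}-tE_0 .
\]
This is Gallager's channel coding expression \cite[Section 5.6]{Gallager68} for
the input $P_X$, the channel $P_{Y|X}$ and the rate $E_0$. A search over $W$ is
therefore required only for $t>1$.

\medskip\noindent
{\it Proof of Theorem \ref{thm2}.}
By (\ref{J}) and the equality in (\ref{W}), eq.\ (\ref{L}) can be written as
\begin{equation}
\label{L2}
L(Q,\theta)=D(Q\|P)+\lambda I_Q(X;Y)+(\lambda+\rho)[D(Q_X\|P_X)-E_0]
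-\rho D(Q_X\|W).
\end{equation}
Take $\theta^*$ from Step 3, and let $t=\lambda^*+\rho^*\le I_P(X;Y)/E_0$. Put
$\lambda=\min\{t,1\}$ and $\rho=[t-1]_+$, so that $\lambda\ge\lambda^*$ and
$\lambda+\rho=t$. Let $W$ maximize $G(\lambda,\rho,\cdot)$, and write
$\theta=(\lambda,\rho,W)$. The argument leading to (\ref{chi}) used optimality in
$W$ alone, so we may take $W=T^\theta_X$. Then (\ref{touch}) and (\ref{L2}) give
\[
G(\theta)=L(T^\theta,\theta)\ge L(T^\theta,\theta^*)\ge G(\theta^*).
\]
Hence $\theta$ also maximizes $G$ over $\Theta$, and Theorem \ref{thm1} applies.
$\Box$

\subsection*{B. The Endpoint $E_0=0$}

Eq.\ (\ref{gallager}) remains true for $E_0=0$, with no claim that the supremum
over $\rho$ is attained. Write $G_\epsilon$ for (\ref{G}) with $E_0=\epsilon$.
Steps 1 and 2 did not use $E_0>0$, so $\sup_\Theta G_0\le\Ev[0]$. Conversely, for
every $\epsilon>0$,
\[
\sup_\Theta G_0\ge\sup_\Theta G_\epsilon=\Ev[\epsilon].
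\]
Choose a sequence $\epsilon\downarrow0$ along which minimizers of (\ref{csiszar})
converge to some $Q\in\calQ$. By continuity, $D(Q_X\|P_X)=0$ and
$\Ev[\epsilon]\to D(Q\|P)+[J(Q)]_+\ge\Ev[0]$. Thus $\sup_\Theta G_0=\Ev[0]$.
Finally, $J\ge0$, so by (\ref{L}) and (\ref{touch}), $G_0$ is non--decreasing in
$\lambda$, and the outer maximum in (\ref{gallager}) is attained at $\lambda=1$.

\end{document}
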